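# An obstruction to finite-time boundary stabilization of 1-D inhomogeneous quasilinear hyperbolic systems by smooth static feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping stabilizes linear 1-D hyperbolic systems in finite time, and it locally stabilizes quasilinear ones at every exponential rate. We show that smooth nonlinear corrections cannot always restore finite-time convergence. Feedbacks here are time-independent functions on the space of continuous states, and settling times are uniform near the origin. We give a $3\times3$ system with one coefficient whose $q$-th derivative jumps, for any $q\ge3$. A $C^{q-1}$ feedback stabilizes it in time 4, but no $C^\infty$ feedback stabilizes it in any finite time. Under every $C^\infty$ feedback its order of convergence at time $T$ is at most $e^{O(T\log T)}$, while linear backstepping already achieves $e^{cT}$. For generic $C^\infty$ coefficients in the same family, there is a $C^\infty$ finite-time feedback but no analytic one.

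## 1. Introduction and Main Results

We study the following system for $U=(u,v,w)$ on $0\le x\le1$:
$$
(1+\beta(x)w)u_t-u_x=\sigma(x)v,\qquad v_t+v_x=0,\qquad 2w_t+w_x=(1+x)u^2. \tag{1.1}
$$
It has one boundary control $h$:
$$
x=0:\ v=u,\ \ w=0;\qquad\qquad x=1:\ u=h(t). \tag{1.2}
$$
The function $\beta\in C^\infty(\mathbb R;[0,1])$ is fixed, with $\beta=0$ for $x\le5/8$ and $\beta=1$ for $x\ge3/4$. We always assume that
$$
\sigma\in C^2(\mathbb R),\qquad \operatorname{supp}\sigma\subset[1/4,\,2/5],\qquad \|\sigma\|_\infty<\sigma_*, \tag{1.3}
$$
where $\sigma_*\in(0,1/12]$ is an absolute constant chosen in §4.2.

Near the origin, (1.1) has the form $U_t+A(x,U)U_x=F(x,U)$ with $C^2$ coefficients, $F(x,0)=0$ and $A(x,0)=\operatorname{diag}(-1,1,1/2)$. It therefore belongs to the class treated by Hu, Vazquez, Di Meglio and Krstic [10]. Their Theorems 1.1 and 2.1 provide a linear integral functional $\mathcal B_0$, the backstepping law, with two properties. Under $h(t)=\mathcal B_0(U(t))$, the linearized system vanishes after time 3. For every $\lambda>0$, the nonlinear system has a global solution with
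$$
\|U(t)\|_{H^2}\le c_\lambda e^{-\lambda t}\|\phi\|_{H^2} \tag{1.4}
$$
for all sufficiently small compatible initial states $\phi$. The difference between these two conclusions raises the following question.

**Problem (FTS).** Can (1.4) always be improved to convergence in finite time by using a smooth nonlinear feedback?

Three lines of work bear on this problem. The first is linear backstepping. It gives finite-time stabilization of general linear systems [6, 8], with improved times in [1, 3] and time-dependent coefficients in [4]. For quasilinear systems, the results of [6, 10] give (1.4).

The second works along the nonlinear characteristics. Li and Rao [13, 14] obtained open-loop controllability in this way. Finite-time controllers were found by Perrollaz and Rosier [15] and by Coron and Nguyen [5] for homogeneous systems, and by Strecker, Aamo and Cantoni [16] for $2\times2$ systems with source terms. These controllers use auxiliary dynamics or predictions along state-dependent characteristics. For entropy solutions, Bressan and Coclite [2] proved stabilization at a quadratic rate, and showed that shocks can prevent any control from reaching a constant state.

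The third is nonlinear backstepping, introduced by Vazquez and Krstic [17], in which the feedback is a convergent Volterra series. Krstic [11] recently used it to stabilize transport equations with Volterra nonlinearities in finite time by an analytic feedback. Truncating the series gives superexponential decay [12]. In these two papers the speed does not depend on the state.

We answer Problem (FTS) negatively, for a system whose small classical solutions can all be steered to rest. We know of no earlier obstruction of this kind for hyperbolic systems.

Let $X=C([0,1];\mathbb R^3)$, with the maximum norm. A **$C^l$ feedback** is a real function $\mathcal B$ of Fréchet class $C^l$ near $0\in X$, with $\mathcal B(0)=0$, whose derivative $\mu=D\mathcal B(0)=(\mu_1,\mu_2,\mu_3)$, a vector of measures, satisfies $\mu_1(\{1\})\ne1$. The last condition only says that $u(t,1)$ does not cancel, to first order, from the equation $u(t,1)=\mathcal B(U(t))$. Both pointwise and distributed measurements are allowed. The feedback is **analytic** if $\|D^l\mathcal B\|\le C^{l+1}l!$ on some ball for all $l$. This covers Volterra series whose multilinear terms have geometrically bounded norms.

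We say that $\mathcal B$ **stabilizes in finite time** if there is $T$ such that $U(T)=0$ for every closed-loop solution on $[0,T]$ with sufficiently small $C^2$ norm.

**Theorem 1.1.** *Let $q\ge3$ be an integer. Assume (1.3), and assume that $\sigma-c_\sigma(x-1/3)_+^q$ is $C^\infty$ for some $c_\sigma\ne0$. Let $\mathcal B$ be any $C^\infty$ feedback and let $T\ge1$. Then there are closed-loop solutions on $[0,T]$, with arbitrarily small $C^2$ norm and initial state $\phi\neq0$, such that*
$$
\|U(T)\|_{L^2}\ge\|\phi\|_{H^2}^{\,d(T)},\qquad d(T)=(1000\,qT)^{3T/2}. \tag{1.5}
$$
*In particular, no $C^\infty$ feedback stabilizes (1.1)–(1.2) in finite time.*

**Theorem 1.2.** *Among the $C^\infty$ functions $\sigma$ satisfying (1.3), those for which some analytic feedback stabilizes (1.1)–(1.2) in finite time form a meagre set in the $C^\infty$ topology.*

The next theorem shows what can be achieved for the same systems.

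**Theorem 1.3.** *Assume (1.3).*

*(i) Under the linear law $\mathcal B_0$, all sufficiently small compatible $H^2$ data satisfy*
$$
\|U(t)\|_X\le\big(C\|\phi\|_{H^2}\big)^{2^{\lfloor (t-2)/3\rfloor}},\qquad t\ge2. \tag{1.6}
$$

*(ii) If $\sigma\in C^l$, where $2\le l\le\infty$, then some $C^l$ feedback $\mathcal P$ stabilizes in finite time. Every small $C^1$ datum satisfying the $C^1$ compatibility conditions has a unique small closed-loop solution. It satisfies $\|U\|_{C^1}\le C\|\phi\|_{C^1}$ and vanishes for $t\ge4$.*

**Remark 1.1.** Call $d$ an order of convergence at time $T$ if $\|U(T)\|_{L^2}\le C\|\phi\|_{H^2}^d$ for all small solutions. For the systems of Theorem 1.1 and large $T$, backstepping attains $\log d\ge cT$, and no smooth feedback exceeds $\log d=O(T\log T)$. The bound $d(T)$ is independent of the feedback, although the size of the data in (1.5) depends on $\mathcal B$ and $T$.

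**Remark 1.2.** The obstruction is quasilinear. If $\beta$ is replaced by zero, the feedback $\mathcal P$ of §3.3 is linear for every $\sigma$.

**Remark 1.3.** We do not treat time-varying or dynamic controllers, or feedbacks that measure derivatives of the state. We do not know whether the factor $\log T$ is necessary, or whether there is an example with constant coefficients.

The proof of Theorem 1.1 rests on a Doppler effect. A wave of high frequency $N$ is partly reflected at $x=1/3$ and returns to $x=0$ with the same frequency. To cancel this echo, the controller must send a wave through the region where $\beta>0$. The component $w$ is designed so that the travel time through this region decreases along small closed-loop solutions, like a Lyapunov function. Every wave sent by the controller therefore arrives with a higher frequency, and a smooth feedback cannot lower frequencies to compensate. So the echo outlives the solution that it perturbs. Repeating the argument gives solutions that live arbitrarily long.

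In §2 we show that the linear part of a finite-time feedback must be the backstepping law. Theorem 1.3 is proved in §3, Theorem 1.1 in §4, and Theorem 1.2 in §5. Two appendices contain the well-posedness proof and two technical lemmas.

## 2. Preliminaries – The Linearized Loop

Put $c=\mu_1(\{1\})$. Replacing $\mathcal B(\phi)$ by $(\mathcal B(\phi)-c\phi_1(1))/(1-c)$ does not change the closed loop. We therefore assume from now on that $\mu_1(\{1\})=0$.

### 2.1 The forced problem

We generate compatible initial states by forcing the system at negative times. Let $\mathcal D$ be the space of smooth functions supported in $[-1,0]$. For $e,\psi\in\mathcal D$, consider (1.1) with $U=0$ for $t\le-1$ and
$$
u(t,1)=\mathcal B(U(t))+e(t),\qquad v(t,0)=u(t,0)+\psi(t),\qquad w(t,0)=0. \tag{2.1}
$$
For $t\ge0$ this is the closed-loop system.

**Proposition 2.1.** *Let $\mathcal B$ be a $C^\infty$ feedback and let $T>0$. If $\|(e,\psi)\|_{C^2}$ is small enough, there is a solution $U^{e,\psi}$ on $(-\infty,T]$ with*
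$$\|U^{e,\psi}\|_{C^2}\le C\|(e,\psi)\|_{C^2}.$$
*If the forcing depends smoothly on a real parameter $p$, the solution is a smooth $X$-valued function of $(t,p)$. Its $(t,p)$-derivatives up to any given order are bounded in terms of those of the forcing up to the same order.*

*For any $C^1$ feedback, two small $C^1$ solutions that have the same forcing and agree at one time agree afterwards.*

The proof is in Appendix A.

### 2.2 The linear part of the feedback

For $z\in C([-1,1])$, define $\mathcal Sz\in X$ by
$$
(\mathcal Sz)(x)=\Big(z(x)-\int_0^x\sigma(\xi)z(x-2\xi)\,d\xi,\ \ z(-x),\ \ 0\Big).
$$
Define a measure $m$ on $[-1,1]$ by
$$
\int z\,dm=(\mathcal Sz)_1(1)-\langle\mu,\mathcal Sz\rangle. \tag{2.2}
$$
Then $m(\{1\})=1$. We call $\mathcal B$ **tangent** if $m$ is the Dirac mass at 1.

**Proposition 2.2.** *Let $\mathcal B$ be a $C^\infty$ feedback.*

*(a) If $\mathcal B$ is not tangent, then for every $T>0$ there are $e\in\mathcal D$ and $c>0$ such that $\|U^{pe,0}(T)\|_{L^2}\ge cp$ for all small $p>0$.*

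*(b) If $\mathcal B$ is tangent, there are $c_0\in\mathbb R$ and functions $K_1,K_2$ with $\|(K_1,K_2)\|_{L^2}\le\sigma_*$ such that, on $X$,*
$$
\langle\mu,(u,v,w)\rangle=\int_0^1(K_1u+K_2v)\,dx+c_0\big(v(0)-u(0)\big)+\langle\mu_3,w\rangle. \tag{2.3}
$$

**Proof.** (a) The function $\dot U=\partial_pU^{pe,0}|_{p=0}$ is defined for all times and solves the linearized problem. Put $z=\dot u(\cdot,0)$. Integration along characteristics gives $\dot U(t)=\mathcal S[z(t+\cdot)]$. The boundary condition at $x=1$ becomes
$$
\int z(t+\xi)\,dm(\xi)=e(t). \tag{2.4}
$$
Choose $e\ne0$ whose support has smaller diameter than that of $m$. If $\dot U(T)=0$, then $\dot U$ vanishes afterwards by Lemma A.1, so $z$ has compact support. Titchmarsh's theorem states that convex hulls of supports add under convolution of compactly supported distributions [7, Theorem 4.3.3]. This contradicts (2.4). Hence $\dot U(T)\ne0$, which proves (a).

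(b) The integral term in $\mathcal S$ has norm at most $\sigma_*$, both for maximum norms and for $L^2$ norms. Thus $\mathcal S$ is a bijection onto $\{(u,v,0)\in X:u(0)=v(0)\}$, and $\|z\|_{L^2}\le2\|\mathcal Sz\|_{L^2}$. By tangency,
$$
|\langle\mu,\mathcal Sz\rangle|=\Big|\int\sigma(\xi)z(1-2\xi)\,d\xi\Big|\le\sigma_*\|\mathcal Sz\|_{L^2}.
$$
The Riesz theorem gives $K_1,K_2$. The remaining functional of $(u,v)$ vanishes when $u(0)=v(0)$, so it is a multiple of $v(0)-u(0)$. ∎

Since $\mathcal B_0$ brings the linearized system to rest, the proof of (a) shows that it is tangent. Titchmarsh's theorem was used earlier by Hu and Olive [9] to determine minimal control times.

## 3. Boundary control design for the nonlinear system

### 3.1 Characteristics

Let $U$ be a solution with small $C^1$ norm, and put
$$y(t)=u(t,0),\qquad Y(t)=v(t,0).$$
The $u$-characteristics satisfy $dt/dx=-(1+\beta w)$. The one through $(t,x)$ leaves $x=1$ at a time $\theta(t,x)$ and reaches $x=0$ at a time $\tau(t,x)$. Both $f=\theta$ and $f=\tau$ satisfy
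$$f_x=(1+\beta w)f_t,\qquad f_t=1+O(\|U\|_{C^1}).$$
Also $\tau=t+x$ for $x\le5/8$. Set
$$\tau_s=\tau(s,1),\qquad I_s=[s-2,\tau_s].$$
Let $D_s$ be the triangle bounded by $I_s\times\{0\}$ and the $w$- and $u$-characteristics through $(s,1)$. If $U$ is defined on $D_s$, then in $D_s$ we have
$$
\begin{aligned}
u(t,x)&=y(\tau)-\int_0^x\sigma(\xi)Y(\tau-2\xi)\,d\xi,\qquad v(t,x)=Y(t-x),\\
w(t,x)&=\int_0^x(1+\xi)\,u^2(t-2x+2\xi,\xi)\,d\xi,
\end{aligned} \tag{3.1}
$$
where $\tau=\tau(t,x)$. These formulas use $y$ and $Y$ only on $I_s$. They show that $w\ge0$, and hence $\tau_s\ge s+1$.

### 3.2 The backstepping law

We prove Theorem 1.3(i). By (1.4), the solution is global and $\|U\|_{C^1}\le C\|\phi\|_{H^2}$. For $s\ge2$, let $\bar y=\sup_{t\ge s-2}|y(t)|$. By (3.1), we have $|u|+|v|\le C\bar y$ and $w\le C\bar y^2$ in $D_s$. Thus $\tau(s,x)=s+x+O(\bar y^2)$. Since $Y=y$ is Lipschitz,
$$U(s)=\mathcal S[y(s+\cdot)]+O(\bar y^2)\quad\text{in }X.$$
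The boundary condition, (2.2) and tangency now give $|y(s+1)|\le C\bar y^2$.

Therefore the numbers $y_j=\sup_{t\ge3j}|y(t)|$ satisfy $y_{j+1}\le Cy_j^2$. It follows that $Cy_j\le(Cy_0)^{2^j}$. Together with $\|U(s)\|_X\le C\bar y$, this proves (1.6). ∎

### 3.3 A finite-time feedback as smooth as $\sigma$

We prove Theorem 1.3(ii). As in the predictive design of [16], we choose $h(s)$ so that $y(\tau_s)=0$. The point to check is the regularity of this choice on $X$.

Let $\phi=(u_0,v_0,w_0)$ be the state at time 0. For $2/5\le b\le a\le1$, the $u$-characteristic from $(0,a)$ meets the $w$-characteristic from $(0,b)$. Let $\mathsf x(a,b)$ and $\mathsf w(a,b)$ be the values of $x$ and $w$ at that point. Since $\sigma=0$ for $x\ge2/5$,
$$
\begin{aligned}
\mathsf x(a,b)&=a-\int_b^a\frac{2\,db'}{3+\beta(\mathsf x(a,b'))\,\mathsf w(a,b')},\\
\mathsf w(a,b)&=w_0(b)+\int_b^a\big(1+\mathsf x(a',b)\big)\,u_0(a')^2\,\partial_a\mathsf x(a',b)\,da'.
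\end{aligned}
$$
Consider these equations in the Banach space of continuous functions with continuous $a$-derivative. The right side is a smooth function of $(\mathsf x,\mathsf w)$ and of $\phi\in X$. For $\phi=0$, a solution is $((a+2b)/3,0)$, and there the derivative of the right side in $(\mathsf x,\mathsf w)$ is nilpotent. By the implicit function theorem, the solution is a smooth function of $\phi$ near $0\in X$.

For small $\phi$ we have $\mathsf x(a,2/5)<5/8$. The $u$-characteristic from $(0,a)$ therefore reaches $x=0$ at time
$$\tau_\phi(a)=3\mathsf x(a,2/5)-4/5.$$
This equals $a$ for $a\le5/8$, and we extend it by $a$ to $[0,2/5]$. The map $\phi\mapsto\tau_\phi\in C^1([0,1])$ is smooth.

Define
$$
k(t)=\tfrac12\sigma(t/2),\qquad \rho=\sum_{j\ge1}k^{*j}. \tag{3.2}
$$
The sum is locally finite, so $\rho\in C^l$. Integration along characteristics gives $y=f+k*y$ on $[0,\tau_\phi(1)]$, where $y$ and $f$ are extended by zero to $t<0$ and
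$$
f=u_0\circ\tau_\phi^{-1}+f_0,\qquad f_0(t)=\int_{t/2}^t\sigma(\xi)v_0(2\xi-t)\,d\xi .
$$
Thus $y=f+\rho*f$. Note that $f_0=0$ for $t\ge4/5$. Set
$$
\mathcal P(\phi)=-\int_0^1\rho\big(\tau_\phi(1)-\tau_\phi(a)\big)u_0(a)\tau_\phi'(a)\,da-\int_0^{4/5}\rho\big(\tau_\phi(1)-t\big)f_0(t)\,dt .
$$
This function is $C^l$ near $0\in X$, and $D\mathcal P(0)$ has no atoms. Every small $C^1$ solution of (1.1)–(1.2) satisfies
$$
u(s,1)-\mathcal P(U(s))=y(\tau_s). \tag{3.3}
$$

For existence we use the method of Li and Rao. It relies on the following result [13, 18]: on a fixed rectangle, a mixed problem with nonvanishing speeds and small compatible $C^1$ data has a unique $C^1$ solution, bounded by a constant times the data.

First solve (1.1)–(1.2) on $[0,2]$ with an affine compatible control. By (3.3), the closed-loop compatibility conditions at $x=1$ say that $y(\tau_0)=y'(\tau_0)=0$. Replace $y$ by zero after $\tau_0$. Then solve (1.1) in the $x$-direction, with
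$$U=(y,y,0)\ \text{ at }x=0,\qquad (v,w)=(v_0,w_0)\ \text{ at }t=0,\qquad u=0\ \text{ at }t=6.$$
By uniqueness in domains of determinacy, this solution has initial state $\phi$ and vanishes for $t\ge\tau_0+2$, where $\tau_0<2$. Extend it by zero. By (3.3) it solves the closed-loop problem. Uniqueness follows from Proposition 2.1. ∎

## 4. Proof of Theorem 1.1

If $\mathcal B$ is not tangent, Propositions 2.1 and 2.2(a) give (1.5), even with exponent 2. We therefore assume that $\mathcal B$ is tangent.

### 4.1 Definitions

Put
$$J_n=\Big[\frac{2n}3-\frac15,\ \frac{2n}3+\frac18\Big].$$
Let $n_*\ge1$ be the largest integer with $\max J_{n_*}\le T$. Since $2/3+1/5+1/8<1$, we have $J_{n_*}\subset[T-1,T]$. Set
$$r=2n_*(q+1)+4.$$
Constants $c,C$ may depend on $\mathcal B,\beta,\sigma,T$ and on fixed cutoff functions, while $C_0$ denotes absolute constants. The parameter $\varepsilon>0$ is small in terms of all of them.

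Fix a nonzero $e_0\in\mathcal D$ supported in $[-1,-7/8]$. A **reference solution** is a solution $U=U^{\varepsilon e_0,\psi}$ on $(-\infty,T+10]$ with
$$\operatorname{supp}\psi\subset[-1/8,0],\qquad\|\psi\|_{C^{r+1}}\le\varepsilon^2.$$
All estimates below are uniform over reference solutions.

By Proposition 2.1, $\|U\|_{C^2}\le C\varepsilon$, and the $t$-derivatives of $U$ up to order $r+1$ are bounded by $C$. For $x\ge1/2$ the equations have smooth coefficients, so they give the same bound for all derivatives up to that order.

Apply Taylor's formula in $p$ to the forcing $(pe_0,p^2\psi/\varepsilon^2)$. By (2.4) and tangency, $y(t)=\varepsilon e_0(t-1)+O(\varepsilon^2)$. In particular,
$$
\|y\|_{L^2(0,1/8)}\ge c\varepsilon. \tag{4.1}
$$
Finally, define
$$E(s)=\int_{I_s}y(t)^2\,dt.$$

### 4.2 Analyzing the travel time

**Proposition 4.1.** *Let $x\ge1/2$ and suppose that $s=\theta(t,x)\in[-7/8,T+6]$. Then $\theta_t(t,x)\ge1$. If $x=1/2$, then $\theta_t(t,x)\ge1+E(s)/256$.*

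**Proof.** Write $E=E(s)$.

*Step 1: the control is small compared with $E^{1/2}$.* If $I_s$ meets the support of $\psi$, then $s\le2$, so $I_s\supset[0,1/8]$. By (4.1), we have in all cases
$$\sup_{I_s}|\psi|\le C\varepsilon E^{1/2},\qquad \|Y\|_{L^2(I_s)}\le2E^{1/2}.$$
Moreover,
$$\sup_{I_s}y^2\le C\|y\|_{C^1}\|y\|_{L^2(I_s)}\le C\varepsilon E^{1/2}.$$
Hence (3.1) gives, in $D_s$,
$$
|u-y\circ\tau|\le C_0\sigma_*E^{1/2},\qquad u^2+v^2+w\le C\varepsilon E^{1/2}. \tag{4.2}
$$
It also gives $\|(u,v)(s)\|_{L^2}\le C_0E^{1/2}$. Since $e_0(s)=0$, we have $u(s,1)=\langle\mu,U(s)\rangle+O(\|U(s)\|_X^2)$. By (2.3),
$$
|u(s,1)|\le(C_0\sigma_*+C\varepsilon)E^{1/2}. \tag{4.3}
$$

*Step 2: an upper bound for $w_t$.* Let $t=\mathsf t(s,x)$ be the $u$-characteristic from $(s,1)$, and put $\ell(x)=\mathsf t(s,x)-2x$. Then $\ell(1)=s-2$ and $-4\le\ell'<0$.

Fix $x\ge1/2$. A tilde denotes restriction to the $w$-characteristic $\xi\mapsto(\ell(x)+2\xi,\xi)$, $0\le\xi\le x$, which lies in $D_s$. Along it, $\tilde u'=(3+\beta w)u_t-\sigma v$. Differentiating the last formula of (3.1) in $t$ therefore gives
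$$
w_t(\mathsf t(s,x),x)=\int_0^x\varpi\,\big[(\tilde u^2)'+2\sigma\tilde u\tilde v\big]\,d\xi,\qquad \varpi=\frac{1+\xi}{3+\beta\tilde w}.
$$
For small $\varepsilon$ we have $\varpi(0)=1/3$, $\varpi\le1$ and $\varpi'\ge1/4$. Also $\tilde u(x)=u(s,1)$, because $\sigma=0$ on $[1/2,1]$. Integrating by parts,
$$
w_t(\mathsf t(s,x),x)\le u(s,1)^2-\frac13y(\ell(x))^2-\frac14\int_0^x\tilde u^2\,d\xi+2\sigma_*\int_0^x|\tilde u\tilde v|\,d\xi .
$$
The function $\tilde\tau$ maps $[0,x]$ onto $[\ell(x),\tau_s]$, with derivative between 2 and 4. By (4.2), we have $\tilde u^2\ge\frac12y(\tilde\tau)^2-C_0\sigma_*^2E$, and the last term above is at most $C_0\sigma_*E$. Using (4.3), we obtain
$$
w_t(\mathsf t(s,x),x)\le\eta E-\frac13y(\ell(x))^2-\frac1{32}\int_{\ell(x)}^{\tau_s}y^2\,dt,\qquad \eta=C_0\sigma_*+C\varepsilon. \tag{4.4}
$$
We fix $\sigma_*$ so that $C_0\sigma_*\le1/256$ here. Then $\eta\le1/128$ for small $\varepsilon$.

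*Step 3: integration along the $u$-characteristic.* For $x\ge3/4$, the two negative terms of (4.4) together cover all of $I_s$:
$$
\int_x^1\Big(\frac13y(\ell(\xi))^2+\frac1{32}\int_{\ell(\xi)}^{\tau_s}y^2\Big)d\xi\ \ge\ \frac1{12}\int_{s-2}^{\ell(x)}y^2+\frac{1-x}{32}\int_{\ell(x)}^{\tau_s}y^2\ \ge\ \frac{1-x}{32}E .
$$
Let $Q(x)=\int_x^1\beta(\xi)w_t(\mathsf t(s,\xi),\xi)\,d\xi$. Since $\beta=1$ on $[3/4,1]$ and $0\le\beta\le1$,
$$
\begin{aligned}
Q(x)&\le-(1-x)\Big(\frac1{32}-\eta\Big)E\le0 &&\text{for }\tfrac34\le x\le1,\\
Q(x)&\le-\Big(\frac1{128}-\frac\eta2\Big)E\le-\frac E{256}&&\text{for }\tfrac12\le x\le\tfrac34.
\end{aligned}
$$
The characteristic equation gives $\partial_s\mathsf t=e^{Q}$. Hence $\theta_t=e^{-Q}$, and the proposition follows. ∎

### 4.3 Analyzing the frequencies below $N$

Fix $\chi\in\mathcal D$ supported in $[-1/8,0]$ with $\int\chi=1$. We linearize about a reference solution, varying $\psi$ in the direction $\chi(t)e^{iNt}$ with $N$ large.

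To use the Fourier transform in time, we switch off the couplings after time $T$. Let $\zeta\in C_c^\infty((-1,T+1);[0,1])$ equal 1 on $[-1/4,T]$. Let $\dot U$ vanish for $t\le-1/8$ and solve
$$
\begin{gathered}
(1+\beta w)\dot u_t-\dot u_x=\zeta(\sigma\dot v-\beta u_t\dot w),\qquad \dot v_t+\dot v_x=0,\qquad 2\dot w_t+\dot w_x=2\zeta(1+x)u\dot u,\\
\dot u(t,1)=\zeta\langle D\mathcal B(U(t)),\dot U(t)\rangle,\qquad \dot v(t,0)=\dot u(t,0)+\chi e^{iNt},\qquad \dot w(t,0)=0.
\end{gathered} \tag{4.5}
$$
Successive approximation with Lemma A.1 gives a unique continuous solution, with $|\dot U|\le C$ uniformly in $N$. It vanishes for $t\ge T+4$, and we extend it by zero. For $t\le T$, its real and imaginary parts are the derivatives of $U$ in the directions $\chi\cos Nt$ and $\chi\sin Nt$.

With $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$, define
$$
[f]_\omega=\Big(\frac1{2\pi}\int_{-\infty}^\omega|\hat f(\xi)|^2d\xi\Big)^{1/2},\qquad M(\omega)=\sup_{x}\max_{1\le i\le3}\,[\dot U_i(\cdot,x)]_\omega .
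$$
These seminorms are translation invariant and increase with $\omega$, and $M\le C$. Put $\Delta=N^{3/4}$. The symbol $\mathcal E$ stands for $CN^{1-r/2}$, with varying $C$.

**Proposition 4.2.** *For large $N$, we have $M(N-N^{7/8})\le\mathcal E$.*

**Proof.** Let $\zeta_1\in C_c^\infty((-1/4,T+5);[0,1])$ equal 1 on $[-1/8,T+4]$. For $x\ge1/2$, Lemma B.2 gives
$$
\dot u(t,x)=\zeta_1(t)\,\dot u(\theta,1)+\int_0^1b_\lambda(t,x)\cdot(\dot u,\dot w)(\theta_\lambda,1)\,d\lambda, \tag{4.6}
$$
where $\theta=\theta(t,x)$ and $\theta_\lambda=\lambda\theta+(1-\lambda)(t+2-2x)$. The coefficients $b_\lambda(\cdot,x)$ are supported in $\operatorname{supp}\zeta_1$, are $O(\varepsilon)$, and are bounded in $C^r$. For $-1/4\le t\le T+5$ we have $\theta\ge-3/4-C\varepsilon>-7/8$. So $\partial_t\theta_\lambda\ge1$ there, by Proposition 4.1.

Write $\omega_j=\omega+j\Delta$. In the following estimates $\omega\ge N/2$, and all frequencies that occur are at most $N-\Delta$. At such frequencies $[\chi e^{iNt}]_\omega\le\mathcal E$. Whenever we multiply by a smooth function or compose with $\theta_\lambda$, we use Lemma B.1 with $\kappa=1$.

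Integrating the equation for $\dot w$ along its characteristics gives
$$
[\dot w(\cdot,x)]_\omega\le C\varepsilon M(\omega_1)+\mathcal E. \tag{4.7}
$$

Next write
$$\dot u(t,1)=\zeta\langle\mu,\dot U(t)\rangle+\langle\nu(t),\dot U(t)\rangle,\qquad \nu(t)=\zeta(t)\big(D\mathcal B(U(t))-\mu\big).$$
The $X^*$-valued function $\nu$ has compact support, with $\|\nu\|_{C^2}\le C\varepsilon$ and $\|\nu\|_{C^r}\le C$. Hence
$$\int\|\hat\nu(\xi)\|\,d\xi\le C\varepsilon,\qquad\int_{|\xi|>\Delta}\|\hat\nu(\xi)\|\,d\xi\le\mathcal E.$$
Fourier inversion and Minkowski's inequality give $[\langle\nu,\dot U\rangle]_\omega\le C\varepsilon M(\omega_1)+\mathcal E$. For the other term we use (2.3), (4.7) and $\dot v(t,0)-\dot u(t,0)=\chi e^{iNt}$. The result is
$$
[\dot u(\cdot,1)]_\omega\le(2\sigma_*+C\varepsilon)M(\omega_2)+\mathcal E.
$$
By (4.6), it follows that
$$
[\dot u(\cdot,x)]_\omega\le(2\sigma_*+C\varepsilon)M(\omega_3)+\mathcal E\qquad\text{for }x\ge1/2.
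$$
For $x\le1/2$ the speed of $\dot u$ is constant, so
$$
[\dot u(\cdot,x)]_\omega\le[\dot u(\cdot,1/2)]_\omega+\sigma_*M(\omega_1)+\mathcal E .
$$
Finally, $[\dot v(\cdot,x)]_\omega\le[\dot u(\cdot,0)]_\omega+\mathcal E$ for every $x$.

Since $3\sigma_*+C\varepsilon\le1/2$, these estimates give
$$M(\omega)\le\tfrac12M(\omega+3\Delta)+\mathcal E\qquad\text{for }N/2\le\omega\le N-4\Delta.$$
Start from $\omega=N-N^{7/8}$ and iterate $j=\lfloor N^{1/8}/4\rfloor$ times. The remainder $C2^{-j}$ is at most $\mathcal E$. ∎

### 4.4 Analyzing the frequency $N$

**Proposition 4.3.** *Let $1\le n\le n_*$ and $0<a\le\varepsilon^2$. Suppose that the reference solution satisfies $\|y\|_{L^2(J_j)}\ge a$ for $0\le j<n$. Then, for $N=a^{-17}$,*
$$\|\dot u(\cdot,0)\|_{L^2(J_n)}\ge4N^{-r/2}.$$

**Proof.** Fix a real smooth function $\varphi$, supported in $J_n$ and equal to 1 near $2n/3+[-1/8,0]$. Let $g=\dot u(\cdot,1/2)$.

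*Step 1: the wave coming from the controller misses the frequency $N$.* Let $-1/4\le t\le\max J_n-1/2$ and $s=\theta(t,1/2)$. Then $\tau_s=t+1/2$ lies between $\max J_0$ and $\max J_n$. The interval $I_s\supset[\tau_s-3,\tau_s]$ therefore contains some $J_j$ with $0\le j<n$. Thus $E(s)\ge a^2$.

By Lemma B.2, only the values $\lambda\ge1/5$ contribute to (4.6) at $x=1/2$. For these values, Proposition 4.1 gives
$$\partial_t\theta_\lambda(t,1/2)\ge\kappa:=1+a^2/1280.$$
Take $\omega=N-N^{7/8}-\Delta$. Since $a^2N=N^{15/17}$ and $15/17>7/8$, we have $\kappa\omega\ge N+\Delta$ for small $\varepsilon$.

For $\ell\ge1/2$, multiply (4.6) at $x=1/2$ by $\varphi(t+\ell)$. Lemma B.1 and Proposition 4.2 give
$$[\varphi(\cdot+\ell)\,g]_{N+\Delta}\le CM(N-N^{7/8})+\mathcal E\le\mathcal E.$$
The part of $\varphi(t+\ell)e^{iNt}$ with frequencies above $N+\Delta$ also has $L^2$ norm at most $\mathcal E$. By Plancherel's theorem,
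$$
\Big|\int g(t-\ell)\,\varphi(t)^2e^{-iNt}\,dt\Big|\le\mathcal E\qquad\text{uniformly in }\ell\ge1/2. \tag{4.8}
$$

*Step 2: the echo survives.* Let $Z=\dot v(\cdot,0)$, and recall $k$ and $\rho$ from (3.2). For $t\le T$, integrating (4.5) over $0\le x\le1/2$ gives
$$Z=f+k*Z,\qquad f(t)=\chi(t)e^{iNt}+g(t-1/2).$$
Thus $Z=f+\rho*f$. Since $\chi=0$ on $J_n$, (4.8) yields
$$
\int Z\varphi^2e^{-iNt}dt=\widehat{\Phi\rho}(N)+O(\mathcal E),\qquad \Phi(\ell)=\int\chi(t)\varphi(t+\ell)^2\,dt .
$$
The function $\Phi$ equals 1 near $2n/3$ and is supported within $1/4$ of that point. The kernel $k$ is smooth except at $2/3$, so $k^{*j}$ is smooth except at $2j/3$. Therefore $\Phi\rho-k^{*n}\in C_c^\infty$, and
$$\int Z\varphi^2e^{-iNt}dt=\hat k(N)^n+O(\mathcal E).$$
The $q$-th derivative of $k$ has a single nonzero jump. Integration by parts gives $|\hat k(N)|\ge cN^{-q-1}$ for large $N$. By the choice of $r$,
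$$\|Z\|_{L^2(J_n)}\ge cN^{2-r/2}-CN^{1-r/2}\ge4N^{-r/2}.$$
Since $Z=\dot u(\cdot,0)$ on $J_n$, the proof is complete. ∎

### 4.5 Proof of the lower bound

Put $a_0=\varepsilon^2$ and $a_n=a_{n-1}^{102r}$. For $0\le n\le n_*$ we construct $\psi_n$, with $\|\psi_n\|_{C^{r+1}}\le n\varepsilon^3$, whose reference solution satisfies
$$\|y\|_{L^2(J_j)}\ge a_n\qquad\text{for }0\le j\le n.$$
By (4.1), we may take $\psi_0=0$.

Given $\psi_{n-1}$, set $N=a_{n-1}^{-17}$, so that $a_n=N^{-6r}$. Let $\tilde\psi$ be one of the two functions
$$N^{-r-2}\chi\cos Nt,\qquad N^{-r-2}\chi\sin Nt.$$
Both have $C^{r+1}$ norm at most 1. Let $y^p$ be the trace corresponding to $\psi_{n-1}+p\tilde\psi$. By Proposition 4.3, one of the two choices gives
$$\big\|\partial_py^p|_{p=0}\big\|_{L^2(J_n)}\ge2N^{-3r/2-2}\ge2N^{-2r}.$$
By Proposition 2.1, the first two $p$-derivatives of $y^p$ are bounded by $C$. For $p=N^{-3r}\le\varepsilon^3$, Taylor's formula gives
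$$\|y^p-y^0\|_{L^2(J_n)}\ge2N^{-5r}-CN^{-6r}\ge2a_n.$$
So at least one of $y^0,y^p$ has norm at least $a_n$ on $J_n$. On each earlier $J_j$, both have norm at least $a_{n-1}-Cp\ge a_n$. This defines $\psi_n$.

For the last solution, $v(T,x)=y(T-x)$ and $J_{n_*}\subset[T-1,T]$. Hence
$$\|U(T)\|_{L^2}\ge\varepsilon^{d'},\qquad d'=2(102r)^{n_*}.$$
Since $n_*\le3T/2$ and $r\le6qT$,
$$d'\le2(612\,qT)^{3T/2}<d(T).$$
The state $\phi=U(0)$ is nonzero by uniqueness, and $\|\phi\|_{H^2}\le C\varepsilon$. Thus (1.5) holds for all sufficiently small $\varepsilon$. ∎

## 5. Proof of Theorem 1.2

Let $\Sigma$ be the set of smooth functions satisfying (1.3). It is open in a Fréchet space, so it is a Baire space. For integers $j\ge2$ and $T\ge1$, let $\Sigma_{j,T}$ consist of those $\sigma\in\Sigma$ that admit a tangent feedback with the following properties:

1. $\|D^l\mathcal B(\phi)\|\le j^{l+1}l!$ for all $l\ge0$ and $\|\phi\|_X<1/j$.
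2. Whenever $\|(e,\psi)\|_{C^2}\le j^{-3}$, the forced problem has a solution on $(-\infty,T]$ with $\|U\|_{C^2}\le j\|(e,\psi)\|_{C^2}$ and $U(T)=0$.

By Propositions 2.1 and 2.2, every $\sigma$ admitting an analytic finite-time feedback belongs to some $\Sigma_{j,T}$. It suffices to show that each of these sets is nowhere dense.

Suppose that the closure of $\Sigma_{j,T}$ has an interior point $\sigma_0$. Then for some $q\ge3$ it contains every element of $\Sigma$ that is $C^{q-1}$-close to $\sigma_0$. Add to $\sigma_0$ a small nonzero multiple of $(x-1/3)_+^q$, cut off smoothly outside a neighborhood of $1/3$. The resulting function $\sigma_\infty$ satisfies the hypotheses of Theorem 1.1. Mollifying the added term shows that $\sigma_\infty$ is a uniform limit of functions $\sigma_i\in\Sigma_{j,T}$.

The corresponding feedbacks $\mathcal B_i$ are uniformly Lipschitz on a ball of the separable space $X$. A subsequence converges pointwise to a function $\mathcal B$. On finite-dimensional slices, all derivatives converge as well. The Gâteaux derivatives of $\mathcal B$ are therefore multilinear forms obeying the bounds in property 1. By Taylor's formula, $\mathcal B$ is Fréchet $C^\infty$.

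By (2.3),
$$|\langle D\mathcal B_i(0),(u,0,0)\rangle|\le\sigma_*\|u\|_{L^2}\qquad\text{whenever }u(0)=0.$$
This inequality passes to the limit, so the first component of $D\mathcal B(0)$ has no atom at 1. Thus $\mathcal B$ is a $C^\infty$ feedback.

Fix a small forcing. The solutions in property 2 have a subsequence converging in $C^1$. The limit solves the forced problem for $(\sigma_\infty,\mathcal B)$ and vanishes at time $T$. By uniqueness, $U^{e,\psi}(T)=0$ for every sufficiently small forcing. But the proof of Theorem 1.1 gives forcings with arbitrarily small $C^2$ norm for which $U^{e,\psi}(T)\ne0$. This contradiction proves the theorem. ∎

## Appendix A

We prove Proposition 2.1 by successive approximation. The weighted norm is a variant of the one used in [5].

**Lemma A.1.** *Let $t_0<T$ and $L>0$. There is a norm $\|\cdot\|_*$ on $C([t_0,T]\times[0,1];\mathbb R^3)$, equivalent to the maximum norm, with the following property. Let $\bar w\in C^1$ with $|\bar w|\le1/2$, let $G\ge0$, and let $V,\bar V$ be continuous with $V(t_0)=0$. Suppose that the derivatives along characteristics*
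$$(1+\beta\bar w)\partial_tV_1-\partial_xV_1,\qquad\partial_tV_2+\partial_xV_2,\qquad2\partial_tV_3+\partial_xV_3$$
*are bounded pointwise by $L(|V|+|\bar V|)+G$. Suppose also that*
$$|V_1(t,1)|\le|\langle\mu,\bar V(t)\rangle|+\tfrac18\|\bar V(t)\|_X+G,\qquad|V_2(t,0)|\le|\bar V_1(t,0)|+G,\qquad V_3(t,0)=0.$$
*Then $\|V\|_*\le\frac12\|\bar V\|_*+CG$. The norm and $C$ depend only on $\mu,L,t_0,T$.*

**Proof.** For $\Gamma,\Lambda\ge1$, put $W(x)=\min\{e^{\Lambda(1-x)/2},\Gamma^2\}$ and
$$\|V\|_*=\sup_{t,x}e^{-\Lambda t}\max\{W|V_1|,\ \Gamma|V_2|,\ \Gamma|V_3|\}.$$
Since $\mu_1(\{1\})=0$, we can fix $\Gamma\ge4$ so that, for all large $\Lambda$,
$$\int W^{-1}d|\mu_1|+\frac{\|\mu\|}\Gamma+\frac18\le\frac14,\qquad W(0)=\Gamma^2.$$
The weighted incoming boundary values are then at most $\frac14\|\bar V\|_*+CG$. A $u$-characteristic takes time at least $(1-x)/2$ to travel from 1 to $x$, so transport preserves this bound. The source terms contribute at most
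$$C_0\Gamma^2L\Lambda^{-1}\big(\|V\|_*+\|\bar V\|_*\big)+CG.$$
Taking $\Lambda$ large proves the lemma. ∎

**Proof of Proposition 2.1.** Choose $\varrho\in(0,1/2)$ so that $\|D\mathcal B-\mu\|\le1/8$ on the closed ball of radius $\varrho$ in $X$. Let $U^0=0$. Define $U^{j+1}$ by solving (1.1) and (2.1) with the coefficient $w$ and all right sides evaluated at $U^j$. These are three independent transport equations, so each iterate is smooth in $(t,p)$.

Apply Lemma A.1 to $(V,\bar V)=(U^{j+1},U^j)$ and to its $t$-derivative, and recover the $x$-derivative from the equations. For small forcing, induction on $j$ gives
$$\|U^j\|_{C^1}\le C\|(e,\psi)\|_{C^1}\le\varrho.$$
Applied to successive differences with $G=0$, the lemma gives uniform convergence. Applied to the difference of two solutions with $\bar V=V$, it gives the uniqueness statement.

The states $U^j(t)$ lie in a fixed compact subset of $X$, on which every derivative of $\mathcal B$ is bounded. Now take
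$$(V,\bar V)=\partial_t^i\partial_p^l(U^{j+1},U^j),$$
and argue by induction first on $i+l$ and then on $l$. The differentiated equations have the form required by Lemma A.1. Indeed, apart from $V$ and $\bar V$, the only derivative of order $i+l$ in their source terms is $\partial_t^{i+1}\partial_p^{l-1}u^{j+1}$, which has already been bounded. Thus $G$ involves only the forcing and previously bounded derivatives.

All $(t,p)$-derivatives are therefore bounded uniformly in $j$, and they converge by interpolation. For $(i,l)=(2,0)$ we have $G\le C\|(e,\psi)\|_{C^2}$. The remaining second derivatives are recovered from (1.1), which gives the $C^2$ estimate. ∎

## Appendix B

The first lemma is a non-stationary phase estimate. The second is a form of Riemann's classical representation formula.

**Lemma B.1.** *Let $r\ge2$ and $1\le\kappa\le2$. Let $b\in C^r(\mathbb R)$ be supported in a compact interval $I$, and let $\vartheta\in C^{r+1}(I)$ satisfy $\vartheta'\ge\kappa$. For $N\ge1$, $\Delta=N^{3/4}$ and $N/2\le\omega\le N$,*
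$$
[\,b\cdot(f\circ\vartheta)\,]_{\kappa\omega}\le\|b\|_\infty[f]_{\omega+\Delta}+CN^{1-r/2}\|f\|_{L^2}.
$$
*The constant depends only on $r$ and on upper bounds for $|I|$, $\|b\|_{C^r}$ and $\|\vartheta'\|_{C^r}$.*

**Proof.** Split $f$ at the frequency $\omega+\Delta$. Since $\vartheta'\ge1$, the lower part contributes at most $\|b\|_\infty[f]_{\omega+\Delta}$. On the Fourier side, the upper part is acted on by the kernel
$$\frac1{2\pi}\int b(t)e^{i(\xi'\vartheta(t)-\xi t)}dt,\qquad\xi\le\kappa\omega,\quad\xi'\ge\omega+\Delta.$$
The derivative of the phase is at least $D:=\kappa\xi'-\xi\ge\Delta$. Its higher derivatives are $O(\xi')$, and $\xi'\le D+N\le2D^{4/3}$. After $r$ integrations by parts, the kernel is bounded by
$$CD^{-r}(1+\xi'/D)^r\le CD^{-2r/3}.$$
Schur's test bounds the operator norm by $C\Delta^{1-2r/3}\le CN^{1-r/2}$. ∎

**Lemma B.2.** *Formula (4.6) holds with coefficients $b_\lambda(\cdot,x)$ supported in $\operatorname{supp}\zeta_1$ and satisfying*
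$$|b_\lambda|\le C\varepsilon,\qquad\|b_\lambda(\cdot,x)\|_{C^r}\le C,\qquad b_\lambda(\cdot,1/2)=0\ \text{ for }\lambda\le1/5.$$

**Proof.** For $x\ge1/2$, use the coordinates $\alpha=\theta(t,x)$ and $\gamma=t+2-2x$. The boundary $x=1$ becomes $\alpha=\gamma$. Since $\sigma=0$ in this region, (4.5) gives $\partial_\gamma\dot u=c_1\dot w$ and $\partial_\alpha\dot w=c_2\dot u$, where
$$c_1=-\frac{\zeta\beta u_t}{3+\beta w},\qquad c_2=\frac{2\zeta(1+x)u}{(3+\beta w)\theta_t}.$$
These coefficients are $O(\varepsilon)$ and bounded in $C^r$. For $\alpha\le s\le\gamma$, define row vectors $R_1,R_2$ by
$$
\begin{aligned}
R_1(\alpha,\gamma,s)&=c_1(\alpha,s)\,(0,1)+\int_s^\gamma c_1(\alpha,\ell)R_2(\alpha,\ell,s)\,d\ell,\\
R_2(\alpha,\gamma,s)&=-c_2(s,\gamma)\,(1,0)-\int_\alpha^sc_2(\ell,\gamma)R_1(\ell,\gamma,s)\,d\ell.
\end{aligned}
$$
This system is a contraction in the maximum norm, and $|R_i|\le C\varepsilon$. Each differentiation reproduces the same integral operator on the highest derivatives, together with lower-order terms. Hence the successive approximations converge in $C^r$, with uniform bounds.

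Put $f=(\dot u,\dot w)(\cdot,1)$. Substitution shows that
$$\dot u=f_1(\alpha)+\int_\alpha^\gamma R_1f(s)\,ds,\qquad\dot w=f_2(\gamma)+\int_\alpha^\gamma R_2f(s)\,ds$$
solve the equations with data $f$ on $\alpha=\gamma$. The solution of that problem is unique, again by contraction. Setting $s=\lambda\alpha+(1-\lambda)\gamma$ and multiplying by $\zeta_1$ gives (4.6), with
$$b_\lambda=\zeta_1\,(\gamma-\alpha)\,R_1(\alpha,\gamma,\theta_\lambda).$$

Finally, let $x=1/2$, so that $\gamma-\alpha=3/2+O(\varepsilon)$. The points $(\alpha,\ell)$ with $\gamma-3/8\le\ell\le\gamma$ lie in $\{x\le5/8\}$, where $c_1=0$. Thus $R_1(\alpha,\gamma,s)=0$ for $s\ge\gamma-3/8$, and in particular for $\lambda\le1/5$. ∎

## References

[1] J. Auriol and F. Di Meglio, Minimum time control of heterodirectional linear coupled hyperbolic PDEs, *Automatica* 71 (2016).

[2] A. Bressan and G. M. Coclite, On the boundary control of systems of conservation laws, *SIAM J. Control Optim.* 41 (2002).

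[3] J.-M. Coron, L. Hu and G. Olive, Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation, *Automatica* 84 (2017).

[4] J.-M. Coron, L. Hu, G. Olive and P. Shang, Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space, arXiv:2004.12594.

[5] J.-M. Coron and H.-M. Nguyen, Finite-time stabilization in optimal time of homogeneous quasilinear hyperbolic systems in one dimensional space, arXiv:2005.13269.

[6] J.-M. Coron, R. Vazquez, M. Krstic and G. Bastin, Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping, *SIAM J. Control Optim.* 51 (2013).

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[8] L. Hu, F. Di Meglio, R. Vazquez and M. Krstic, Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs, *IEEE Trans. Automat. Control* 61 (2016).

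[9] L. Hu and G. Olive, Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems, arXiv:2010.15664.

[10] L. Hu, R. Vazquez, F. Di Meglio and M. Krstic, Boundary exponential stabilization of 1-D inhomogeneous quasilinear hyperbolic systems, arXiv:1512.03539.

[11] M. Krstic, Feedback linearization of hyperbolic PDEs with Volterra nonlinearities, arXiv:2604.27400.

[12] M. Krstic, Approximate feedback linearization for a nonlinear hyperbolic PDE class – Part I: Volterra truncation, arXiv:2607.04361.

[13] T. Li, *Controllability and Observability for Quasilinear Hyperbolic Systems*, AIMS and Higher Education Press, 2010.

[14] T. Li and B. Rao, Exact boundary controllability for quasi-linear hyperbolic systems, *SIAM J. Control Optim.* 41 (2003).

[15] V. Perrollaz and L. Rosier, Finite-time stabilization of $2\times2$ hyperbolic systems on tree-shaped networks, *SIAM J. Control Optim.* 52 (2014).

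[16] T. Strecker, O. M. Aamo and M. Cantoni, Boundary feedback control of $2\times2$ quasilinear hyperbolic systems: predictive synthesis and robustness analysis, arXiv:2104.04581.

[17] R. Vazquez and M. Krstic, Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II, *Automatica* 44 (2008).

[18] Z. Wang, Exact controllability for nonautonomous first order quasilinear hyperbolic systems, *Chinese Ann. Math. Ser. B* 27 (2006).
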